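# Limits of Exponential Speedup: Lower Bounds for LCL Problems in Massively Parallel Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every solvable locally checkable labeling (LCL) problem on constant-degree trees can be solved exponentially faster in the low-space Massively Parallel Computation (MPC) model than in the LOCAL model. The known general lower bounds apply only to component-stable algorithms and stop at $\Omega(\log\log n)$. We prove two lower bounds that need no stability assumption.

The first settles the high-complexity regime. With local memory $n^\delta$ and polynomially many machines, every solvable LCL on forests either has an $O(\log\log n)$-round algorithm or is at least as hard as distinguishing one cycle from two. Under the 1-vs-2 cycles conjecture, *every* such LCL of polynomial LOCAL complexity therefore has MPC complexity $\Theta(\log n)$. If the degree bound is at least three, this holds even when the input is promised to be a single tree.

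The second is unconditional. On forests, an algorithm with local memory $s$ needs $\Omega(\min\{\log T,\ \log n/\log(s\log n)\})$ rounds, where $T$ is the randomized LOCAL complexity on graphs of size $n^{\Omega(1)}$ that are known up to isomorphism. This remains true with concurrent memory access and a coordinator that sees the whole input and broadcasts $n^{1-\varepsilon}$ bits. For $s=n^{1/\log\log n}$, it shows that exponential speedup is optimal for all LCLs of sublogarithmic randomized complexity, and for the input-free regular-tree problems of logarithmic complexity.

## 1 Introduction

Brandt, Latypov and Uitto [BLU21] proposed to classify all LCL problems on trees by their MPC complexity. They solved every solvable problem in $O(\log n)$ rounds, and every problem of LOCAL complexity $n^{o(1)}$ in $O(\log\log n)$ rounds. Balliu et al. [BBF+22] extended this to all classes: LOCAL complexity $T$ gives MPC complexity $O(\log T)$.

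A classification also needs lower bounds. The general tool has been the lifting theorem of Ghaffari, Kuhn and Uitto [GKU19, CDP21]. It assumes a conjecture, and it gives nothing above $\log\log n$. It also applies only to component-stable algorithms, although unstable ones can be faster [CDP21]. In particular, [BBF+22] leave open whether $O(\log n)$ is optimal in the high-complexity regime, even under the conjecture.

We answer this question for every problem in that regime. We then prove unconditional bounds for the regimes below it when the local memory is slightly subpolynomial.

### 1.1 The MPC Model

There are polynomially many machines, each with a *local memory* of $s$ words of $O(\log n)$ bits. In a round, a machine performs an arbitrary computation and then sends and receives at most $s$ words. The *low-space* model has $s=O(n^\delta)$ for a constant $\delta\in(0,1)$. In this model, sorting and summing take $O(1)$ rounds [GSZ11].

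Each node, with its incident edges, starts on a machine determined by its ID, and that machine must produce the node's output. Algorithms may be non-uniform and may use shared randomness. They must succeed with probability at least $2/3$.

The *1-vs-2 cycles conjecture* [RVW18, GKU19, NS22] states that, for every $\delta<1$, distinguishing one undirected $n$-cycle from two $n/2$-cycles takes $\Omega(\log n)$ rounds.

Our unconditional bound holds in a stronger model, *extended MPC*, which has two additional features.

- There are polynomially many shared cells. Each machine may read and write $s$ of them per round. Concurrent access is allowed, and write conflicts are resolved by priority.
- A *coordinator* sees the input and all random bits, and gives every machine the same string of $n^{1-\varepsilon}$ bits for free. Here $\varepsilon>0$ is a constant.

The first feature makes the CRCW PRAM a special case. The second covers the usual sources of instability: global sums, the selection of a good random seed, and solving a small remainder on one large machine.

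### 1.2 The Complexity Landscape of LOCAL

On constant-degree trees and forests, the randomized LOCAL complexity of a solvable LCL is $O(1)$, $\Theta(\log^* n)$, $\Theta(\log\log n)$, $\Theta(\log n)$ or $n^{\Theta(1)}$. The deterministic complexity is the same, except in the third class, where it is $\Theta(\log n)$. See [CP19, CKP19] and the overview in [BBF+22]. The last class is the *high-complexity regime*, and membership in it is decidable [CP19].

### 1.3 Our Contributions

Let $\Delta$ denote the degree bound of the problem.

> **High-complexity regime.** Under the 1-vs-2 cycles conjecture, every solvable LCL of LOCAL complexity $n^{\Theta(1)}$ needs $\Omega(\log n)$ rounds on forests in low-space MPC. If $\Delta\ge3$, the same holds on connected trees. (Theorem 4.1)

The reduction behind this statement is unconditional. Under the conjecture, the $O(\log n)$-round algorithm of [BLU21] is thus optimal for each individual problem in the regime, and no LCL on forests has complexity between $\omega(\log\log n)$ and $o(\log n)$.

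> **Lower regimes.** On forests, extended MPC with local memory $s$ needs $\Omega(\min\{\log T^*(n^{\gamma}),\ \log n/\log(s\log n)\})-O(1)$ rounds for a constant $\gamma>0$. Here $T^*$ is the LOCAL complexity for anonymous randomized nodes that know the graph up to isomorphism. (Theorem 6.1)

Some dependence on $s$ is to be expected, since an $\omega(\log_s n)$ lower bound for a problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18].

Call an LCL *regular* if it has no inputs and a node of degree below $\Delta$ may use any sub-multiset of a degree-$\Delta$ configuration. Examples are coloring, sinkless orientation, and perfect matching in regular trees with unconstrained leaves. For solvable problems on forests, we obtain the following picture.

| Randomized LOCAL | MPC | Setting |
|---|---|---|
| $\Theta(\log^*n)$ | $\Theta(\log\log^*n)$ | $s=n^{1/\log\log n}$, unconditional |
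| $\Theta(\log\log n)$ | $\Theta(\log\log\log n)$ | as above |
| $\Theta(\log n)$, regular | $\Theta(\log\log n)$ | as above |
| $\Theta(\log n)$, other | $\Omega(\log\log\log n)$, $O(\log\log n)$ | as above |
| $n^{\Theta(1)}$ | $\Theta(\log n)$ | $s=n^\delta$, under the conjecture |

The classification is not yet complete. The fourth row has a gap, and we do not prove the lower bounds of the first four rows for $s=n^\delta$.

### 1.4 Key Techniques and Roadmap

An unstable algorithm may change its entire output when one edge changes, so comparing two executions says little. We instead run it on many copies of one forest and regard the labelings of the copies as a probability distribution.

In Section 3 we construct, for each problem in the high regime, a forest on which *every* distribution of correct labelings shows a dependence across some long path. In Section 4 we hide a product of permutations inside the copies of that path, and use the dependence to recover the product.

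For the unconditional bound, we view the algorithm as a circuit. Section 5 shows that shallow circuits cannot multiply many permutations. Section 6 deduces that their outputs barely depend on distant parts of the graph, which yields a LOCAL algorithm. A direct product argument then removes the coordinator.

### 1.5 Further Related Work

Nanongkai and Scquizzato [NS22] show that individual logspace-hard problems, such as list ranking, are as hard as 1-vs-2 cycles. Balliu et al. [BLM+23] solve LCLs on forests of diameter $D$ in $O(\log D)$ rounds.

Section 3 builds on the pumping argument of Chang and Pettie [CP19], and uses label sets as in [BCM+21]. The closest result is by d'Amore and Lievonen [DL26], who show that an $n^{o(1)}$-dependent solution implies an $O(\log n)$-round LOCAL algorithm. They assume exact independence of distant sets on all inputs. We need a version that assumes only approximate independence, of two labels at a time, on one forest of polynomial size.

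Hiding a connectivity instance between the near and far parts of a graph is an idea of [GKU19]. Switching two edges with identical surroundings is classical in finite model theory [FSV95].

For multiplying $k$ permutations of $w$ elements with polynomial-size circuits, depth $\Omega(\log\log k)$ is known for $k\le\log w$ [BIP98], and depth $\Omega(\log k)$ for $k\le\log\log w$ [Ros18, Ros24]. We need larger $k$ and more general gates, so Section 5 contains a full proof. It borrows the planted path and the counting of its pieces from Rossman, the identification of variables from [COST16], and a sampling argument from Clarkson [Cla95].

## 2 Preliminaries

### 2.1 LCL Definitions

We use node-edge-checkable LCLs, which on trees is no loss of generality [BLU21]. Such a problem is a tuple $\Pi=(\Sigma_{\rm in},\Sigma_{\rm out},\mathcal N,\mathcal E,g)$. The input is a graph of maximum degree $\Delta=O(1)$ with a label from $\Sigma_{\rm in}$ on each half-edge. A labeling of the half-edges by $\Sigma_{\rm out}$ is *correct* if

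- the multiset around each non-isolated node belongs to $\mathcal N$,
- the multiset on each edge belongs to $\mathcal E$, and
- each half-edge with input $\iota$ has its output in $g(\iota)$.

We write $q=|\Sigma_{\rm out}|$. Throughout, $\Pi$ is *solvable*: every input-labeled tree of maximum degree $\Delta$ has a correct labeling. Constants may depend on $\Pi$.

The *view* $B_t(v)$ is the input-labeled subgraph induced by the nodes within distance $t$ of $v$. In a *local algorithm of radius $t$*, every node draws an infinite private random string. The outputs of $v$ are determined by its view and the strings in it. There are no IDs or port numbers.

**Definition 2.1.** For a graph class $\mathcal G$, let $T^*(m)$ be the least $t\ge1$ with the following property. For every $G\in\mathcal G$ with at most $m$ nodes, some local algorithm of radius $t$, which may depend on $G$, fails on $G$ with probability at most $1/m$.

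The function $T^*$ is nondecreasing. By default, $\mathcal G$ is the class of forests.

### 2.2 Circuits

A *$\sigma$-circuit*, for $\sigma\ge2$, has OR gates of unbounded fan-in and arbitrary gates of fan-in at most $\sigma$. Its size counts gates and inputs.

The next fact comes from the work of Håstad, Tal and Rossman [Hås14, Tal17, Ros19]. It follows from [HMS23, Theorem 1.1 and Corollary 1.2] by writing each arbitrary gate as a DNF and unfolding the circuit into a formula.

**Fact 2.2.** *Let $f:\{0,1\}^W\to\{0,1\}$ be computed by a $\sigma$-circuit of size $S\ge4$ and depth $d\ge1$. Put $\lambda=(\sigma\log S)^{c_0d}$, where $c_0$ is a suitable absolute constant.*

*(a) Independently leave each variable free with probability $p$, and otherwise fix it uniformly. The restricted function has decision tree depth at least $D$ with probability at most $(p\lambda)^D$.*

*(b) For every $K>0$, we have $\sum_{|U|\ge K}\hat f(U)^2\le6e^{-K/\lambda}$.*

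The total influence of $f$ is $I(f)=\sum_i\Pr_z[f(z)\ne f(z\oplus e_i)]=4\sum_U|U|\hat f(U)^2$. Part (b) and Parseval's identity give

$$I(f)=O(\lambda)\qquad\text{and}\qquad I(f)\le4K\,\mathbb E[f]+24We^{-K/\lambda}.\tag{1}$$

We encode a graph on the IDs $[n]$ with one bit for each triple $(a,b,\iota)$. The bit says whether $a$ has a half-edge toward $b$ with input $\iota$. Outputs are encoded in the same way. Appendix A proves the following simulation.

**Lemma 2.3.** *Fix the random bits and the coordinator's string of an $r$-round extended MPC algorithm with $s\le n$. Its output is computed by a $\sigma$-circuit of size $n^{O(1)}$ and depth $O(r+1)$, where $\sigma=(s\log n)^{O(1)}$.*

## 3 A Hard Forest

A *branch* is an input-labeled tree with one dangling half-edge, at its root. A *segment* is an input-labeled path with a dangling half-edge at each end, and possibly with branches attached to its nodes. We call these two half-edges its *left end* and *right end*. The *length* of a segment is the number of nodes on the path. All degrees, counting dangling half-edges, are at most $\Delta$.

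Juxtaposition means joining dangling half-edges. Thus $XPY$ is a tree when $X,Y$ are branches and $P$ is a segment.

A *$k$-test* $\tau$ in a forest $G$ consists of two output labels $a,b$ and two distinct components, written as
$$A=XPY\qquad\text{and}\qquad A'=XPY',$$
where $P$ has length at least $k+1$.

Let $\nu$ be a distribution on labelings of $G$. Write $\nu_A(a,b)$ for the probability that, in $A$, the left end of $P$ has label $a$ and its right end has label $b$. A star stands for an arbitrary label. The *discrepancy* of the test is
$$D_\tau(\nu)=\nu_A(a,b)-\nu_{A'}(a,*)\,\nu_A(*,b).$$

**Lemma 3.1.** *Suppose that $\Pi$ has no deterministic $O(\log n)$-round LOCAL algorithm on trees. There is a constant $C$ such that, for every $k\ge2$, some forest $G$ with at most $k^C$ nodes has the following properties.*

1. *Every distribution $\nu$ on correct labelings of $G$ satisfies $|D_\tau(\nu)|\ge k^{-C}$ for some $k$-test $\tau$.*
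2. *Every component of $G$ has the form $XPY$ with $P$ of length at least $k+1$.*

### 3.1 Good Families

Let $\mathcal F$ be a family of subsets of $\Sigma_{\rm out}$. A *pattern over $\mathcal F$* is an input-labeled path, possibly a single node, with degrees at most $\Delta$. Each of its dangling half-edges is either *open* or annotated with a set from $\mathcal F$.

A labeling of a pattern is *admissible* if two conditions hold. First, it satisfies all constraints inside the pattern. Second, if a half-edge with label $a$ is annotated with $S$, then $\{a,a'\}\in\mathcal E$ for some $a'\in S$.

Put $\ell=2^{q^2}+1$.

**Definition 3.2.** The family $\mathcal F$ is *good* if the following hold.

- **(G1)** Any $S,S'\in\mathcal F$ contain labels $a\in S$ and $a'\in S'$ with $\{a,a'\}\in\mathcal E$.
- **(G2)** For every one-node pattern over $\mathcal F$ with one open half-edge, there is an $S\in\mathcal F$ such that each label in $S$ appears on that half-edge in some admissible labeling.
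- **(G3)** Consider any pattern over $\mathcal F$ with between $\ell$ and $2\ell$ nodes and exactly two open half-edges, one at each endpoint. There are $S,S'\in\mathcal F$ such that each pair in $S\times S'$ appears on these half-edges in some admissible labeling.

**Lemma 3.3.** *If a good family exists, then $\Pi$ has a deterministic $O(\log n)$-round LOCAL algorithm on trees.*

*Proof.* The decomposition of Chang and Pettie [CP19] (see also [BLU21, Section 5]) partitions a tree into $O(\log n)$ layers in $O(\log n)$ rounds. Every component of a layer is of one of two kinds:

- a single node with at most one neighbor in higher layers;
- a path with between $\ell$ and $2\ell$ nodes, in which each endpoint has exactly one higher neighbor and the other nodes have none.

Process the layers upward. A component annotates its downward half-edges with the sets reported from below. It then uses (G2) or (G3) to report a set for each upward half-edge.

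A node without a higher neighbor declares one of its half-edges open and applies (G2). It labels that edge using (G1), and completes its own labeling admissibly.

Now process the layers downward. Each component is given labels from the sets it reported and extends them admissibly. It passes to each lower neighbor a compatible label from that neighbor's set. Every layer takes $O(1)$ rounds. ∎

### 3.2 The Construction

Fix a one-node branch $\Lambda$. For a set $\mathcal T$ of branches, let $\operatorname{seg}(\mathcal T)$ consist of all segments $P_1P_2^{\,k}P_3$ such that $P_1P_2P_3$ has length at most $2\ell$ and all attached branches belong to $\mathcal T$. Here $P_1$ and $P_2$ are nonempty, while $P_3$ may be empty. These segments have length at least $k+1$.

Let $\mathcal T_0=\emptyset$. Obtain $\mathcal T_{i+1}$ from $\mathcal T_i$ by adding

- every branch in which all branches attached to the root belong to $\mathcal T_i$, and
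- the branches $P\Lambda$ and $\Lambda P$ for every $P\in\operatorname{seg}(\mathcal T_i)$.

Put $\mathcal T=\mathcal T_{2^q+1}$. Its cardinality is bounded independently of $k$, and its members have $k^{O(1)}$ nodes.

Let $G_0$ be the disjoint union of the trees $TT'$ with $T,T'\in\mathcal T$. Obtain $G_{j+1}$ from $G_j$ by adding a new component $XPY$ for every $P\in\operatorname{seg}(\mathcal T)$ and every two branches $X,Y$, each obtained by cutting an edge of $G_j$.

Put $J=q|\mathcal T|+1$. Each step increases the size polynomially, so $G_J$ has $M=k^{O(1)}$ half-edges. Define thresholds
$$\eta_0=1,\qquad \eta_{j+1}=\frac{\eta_j^2}{4qM}.$$
Since $J$ is bounded, $\eta_J\ge k^{-O(1)}$.

*Proof of Lemma 3.1.* Suppose that a distribution $\nu$ on correct labelings of $G_J$ has $|D_\tau(\nu)|\le\eta_J$ for all $k$-tests. We construct a good family, contradicting Lemma 3.3.

For $T\in\mathcal T$, let $S_j(T)$ be the set of labels $a$ with the following property. Some component of $G_j$ can be written as $XT$ so that the dangling half-edge of $T$ has label $a$ with probability at least $\eta_j$.

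These sets grow with $j$, and their total size is at most $q|\mathcal T|$. Hence some $j<J$ has $S_j(T)=S_{j+1}(T)$ for all $T$. Call this common set $S(T)$. The families $\mathcal F_i=\{S(T):T\in\mathcal T_i\}$ also grow, so $\mathcal F_i=\mathcal F_{i+1}$ for some $i\le2^q$. We show that $\mathcal F=\mathcal F_i$ is good.

Call a correct labeling *typical* if every half-edge carries a label that has probability at least $\eta_{j+1}$ on that half-edge. A labeling is atypical with probability at most $qM\eta_{j+1}=\eta_j^2/4$. So every event of larger probability contains a typical labeling. In a typical labeling, every occurrence of a branch $T\in\mathcal T$ in $G_{j+1}$ has a label from $S(T)$ on its dangling half-edge.

*(G1).* Consider a typical labeling on the component $TT'$ of $G_0$. The two labels on the joining edge are as required.

*(G2).* Replace each annotation of the pattern by a branch of $\mathcal T_i$ that has this set. The result is a branch $T\in\mathcal T_{i+1}$, so $S(T)\in\mathcal F$. Each $a\in S(T)$ appears at some occurrence of $T$ in $G_j$ with probability at least $\eta_j$. It therefore appears there in a typical labeling, whose restriction to the root of $T$ is admissible.

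*(G3).* The *relation* of a pattern with two open ends is the set of pairs of end labels of its admissible labelings. The relation of a concatenation is determined by the relations of its parts.

There are fewer than $\ell$ possible relations, so two nonempty prefixes of the given pattern have the same one. Repeating the part between them $k$ times preserves the relation of the whole pattern. Replacing annotations by branches of $\mathcal T_i$ then gives a segment $P\in\operatorname{seg}(\mathcal T_i)$.

Both $S(P\Lambda)$ and $S(\Lambda P)$ belong to $\mathcal F$. Take $a\in S(P\Lambda)$ and $b\in S(\Lambda P)$. There are components $A'=XP\Lambda$ and $A''=\Lambda PY$ of $G_j$ with
$$\nu_{A'}(a,*)\ge\eta_j,\qquad\nu_{A''}(*,b)\ge\eta_j .$$

Let $A=XPY$ be the corresponding new component of $G_{j+1}$. The tests on $A$ and $A''$, read from right to left, give
$$\nu_A(a',b)\ge\eta_j\,\nu_A(a',*)-\eta_J\quad\text{for every label }a'.$$
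Summing over $a'$ yields $\nu_A(*,b)\ge\eta_j-q\eta_J$. The test on $A$ and $A'$ now gives
$$\nu_A(a,b)\ge\eta_j^2-(q+1)\eta_J\ge\eta_j^2/2 .$$

Thus $(a,b)$ appears on the ends of $P$ in a typical labeling. The pair belongs to the relation of the pumped pattern, and hence to that of the original pattern. This proves (G3).

We have established the first property for $G_J$. Finally, delete every component that violates the second property. Such components occur in no test. Any distribution on the remaining forest extends to them by a fixed correct labeling, so the first property is preserved. ∎

## 4 The High-Complexity Regime

**Theorem 4.1.** *Let $\Pi$ be a solvable LCL without a deterministic $O(\log n)$-round LOCAL algorithm on trees, and let $0<\delta<\delta'<1$. Let $\mathcal A$ be an MPC algorithm with local memory $O(n^\delta)$ and nondecreasing round complexity $r(n)\ge1$. Assume that either*

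- *$\mathcal A$ solves $\Pi$ on forests, or*
- *$\Delta\ge3$ and $\mathcal A$ solves $\Pi$ on connected trees.*

*Then 1-vs-2 cycles can be solved with high probability in $O(r(n^2))$ rounds, with local memory $O(n^{\delta'})$ and polynomially many machines.*

Together with the algorithms of [BLU21, BBF+22], this gives the dichotomy.

**Corollary 4.2.** *Assume the 1-vs-2 cycles conjecture. A solvable LCL on forests has low-space MPC complexity $O(\log\log n)$ if its LOCAL complexity is $O(\log n)$, and $\Theta(\log n)$ otherwise. For $\Delta\ge3$, the same holds on connected trees.*

### 4.1 High-level Overview

Put $w=2n$, $\kappa=\lfloor w^\beta\rfloor$ and $k=2\kappa+1$, where $\beta>0$ is a small constant. Let $G$ be the forest from Lemma 3.1.

We solve the following task. Given permutations $\pi_1,\dots,\pi_\kappa$ of $[w]$ and an element $t$, find the index $i^*$ with
$$\pi_\kappa\cdots\pi_1(i^*)=t.$$

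Without knowing $i^*$, we build a graph with $w$ pairs of long paths in which only pair $i^*$ is crossed. We then design an *experiment*: a randomized procedure that runs $\mathcal A$ once and returns numbers $Z_1,\dots,Z_w\in[-1,1]$, where all $Z_i$ with $i\ne i^*$ have the same mean. Its *gap* is the distance between this mean and $\mathbb E[Z_{i^*}]$. A gap of $w^{-O(1)}$ suffices to find $i^*$.

### 4.2 The Reduction

**Running the algorithm.** Before each run of $\mathcal A$, we number the nodes in uniformly random order and arrange the input according to these IDs. Sorting random keys achieves this up to an arbitrarily small inverse-polynomial error, which we ignore. The distribution of the output is then preserved by every isomorphism between input graphs.

We will also run $\mathcal A$ on graphs with cycles. If it is about to exceed its resource bounds, which can be detected in $O(1)$ rounds, we stop it and output a fixed label everywhere. A run *succeeds* if its output is correct. Success can be checked in $O(1)$ rounds.

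**Hiding a switch.** A *slot* in a graph consists of two disjoint copies of a segment $P$, each attached to the rest of the graph only at its ends. We call the copies *tracks*. Let $p_1,p_2,\dots$ be the path of $P$.

To *switch* a slot, replace the edge $p_1p_2$ in each track by an edge from its node $p_1$ to the node $p_2$ of the other track. Switching twice restores the slot.

**Lemma 4.3.** *Let $H$ have $w$ disjoint numbered slots, all with the same segment $P$ of length at least $k+1$. In $O(1)$ rounds, we can build a graph isomorphic to $H$ with slot $i^*$ switched. The isomorphism fixes the ends of all tracks and everything outside the slots.*

*Proof.* Index the tracks by $[w]\times\{0,1\}$, and let each $\pi_j$ act on the first coordinate. Let $\chi$ exchange $(t,0)$ and $(t,1)$. Put
$$(\theta_1,\dots,\theta_k)=(\pi_1,\dots,\pi_\kappa,\ \chi,\ \pi_\kappa^{-1},\dots,\pi_1^{-1}).$$

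For $j\le k$, replace the edges between the copies of $p_j$ and $p_{j+1}$: join $p_j$ of track $z$ to $p_{j+1}$ of track $\theta_j(z)$. The product $\theta_k\cdots\theta_1$ exchanges $(i^*,0)$ and $(i^*,1)$ and fixes all other tracks. Following the new paths from their left ends gives the isomorphism. ∎

**Lemma 4.4.** *Let $H$ be the disjoint union of $2w$ copies of $G$ and a fixed graph $R$. If $\mathcal A$ succeeds on $H$ with probability at least $1/3$, then there is an experiment with gap at least $k^{-O(1)}$.*

*Proof.* Name the copies $G_{i,c}$, where $i\in[w]$ and $c\in\{0,1\}$. A run of $\mathcal A$ produces $2w$ labelings of $G$. Let $\nu$ be their empirical distribution.

Whenever the run succeeds, Lemma 3.1 applies to $\nu$. A test is determined by four half-edges and two labels, so there are only $k^{O(1)}$ tests. Hence some fixed test $\tau=(A,A',a,b)$ satisfies
$$\mathbb E[D_\tau(\nu)^2]\ge k^{-C'}$$
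for a constant $C'$ that depends only on $\Pi$.

Let track $(i,0)$ be the segment $P$ in component $A$ of $G_{i,0}$. Let track $(i,1)$ be the segment $P$ in component $A'$ of $G_{i,1}$. Apply Lemma 4.3 and run $\mathcal A$.

The components $A=XPY$ and $A'=XPY'$ agree to the left of the switched edge, so the new graph is again isomorphic to $H$. We count the new copy of $A$ as part of $G_{i^*,0}$, and the new copy of $A'$ as part of $G_{i^*,1}$. With this identification, $\nu$ has the same law as before.

Let $I_i$ indicate that the left end of track $(i,0)$ has label $a$ and its right end has label $b$. Conditioned on $\nu$, the $2w$ labelings are assigned to the copies of $G$ in uniformly random order. For $i\ne i^*$, both ends lie in one copy of $A$, so
$$\mathbb E[I_i\mid\nu]=\nu_A(a,b).$$
For $i=i^*$, the left end lies in $A'$ of $G_{i^*,1}$ and the right end lies in $A$ of $G_{i^*,0}$. Therefore
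$$\mathbb E[I_{i^*}\mid\nu]=\nu_{A'}(a,*)\,\nu_A(*,b)+O(1/w).$$

The machines count end labels as if no slot had been switched. This misreads only two copies of $G$, so it gives a number $\widehat D=D_\tau(\nu)+O(1/w)$ in $[-1,1]$. Return $Z_i=\widehat D\,I_i$.

By symmetry, the indices $i\ne i^*$ have equal means. Moreover,
$$\mathbb E[Z_i]-\mathbb E[Z_{i^*}]=\mathbb E[D_\tau(\nu)^2]+O(1/w)\ge k^{-C'}/2$$
if $\beta$ is small enough. ∎

If $\mathcal A$ works on forests, Lemma 4.4 applies with $R$ empty. Connected trees need one more step.

**Lemma 4.5.** *If $\Delta\ge3$ and $\mathcal A$ solves $\Pi$ on connected trees, then there is an experiment with gap at least $w^{-O(1)}$.*

*Proof.* For every component $XPY$ of $G$, take $2w$ pairs of copies. In each pair, select a leaf in the $X$-part of the first copy and a leaf in the $Y$-part of the second. Join every selected leaf to its own node of one new path, and give the new half-edges a fixed input label. The result is a tree of maximum degree at most $\Delta$, so $\mathcal A$ succeeds on it with probability at least $2/3$.

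The two copies of $P$ in a pair form a slot. Switching it joins the two unmodified sides, and so detaches an exact copy of $XPY$. Switching all slots gives $2w$ copies of $G$ and a remainder $R$. If $\mathcal A$ succeeds on this graph with probability at least $1/3$, apply Lemma 4.4.

Otherwise, switch the slots in batches, one batch for each component of $G$. During some batch, the success probability drops by at least $1/(3k^C)$. Let $f(j)$ be the success probability when all earlier batches and $j$ uniformly random slots of this batch are switched. Then some odd $j<2w$ satisfies
$$f(j-1)-f(j+1)\ge\frac1{3k^Cw}.$$

The experiment is as follows.

1. Switch all earlier batches, and number the $2w$ slots of this batch in random order.
2. Switch the slots in a uniformly random set $Q\subseteq[2w]$ of size $j$.
3. Switch slot $i^*$ by Lemma 4.3, and run $\mathcal A$.
4. Let $Z_i$ indicate that the run succeeds and $i\in Q$.

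Given $Q$, the success probability is $f(j-1)$ if $i^*\in Q$, and $f(j+1)$ otherwise. Hence every $i\ne i^*$ satisfies
$$\mathbb E[Z_{i^*}]-\mathbb E[Z_i]=\frac j{2w}\cdot\frac{2w-j}{2w-1}\cdot\bigl(f(j-1)-f(j+1)\bigr)\ge w^{-O(1)}.\qquad∎$$

### 4.3 Implementation in the MPC Model

We now complete the proof of Theorem 4.1.

**Correctness.** Let $\Gamma=w^{-O(1)}$ be our lower bound on the gap. Repeat the experiment polynomially many times in parallel. By Hoeffding's inequality, with high probability all means are estimated to within $\Gamma/10$. Then $i^*$ is the only index whose estimate is more than $\Gamma/2$ from the median.

The choice of experiment does not depend on the permutations. It need not be known in advance either: there are polynomially many candidates, none singles out a wrong index, and all can be tried in parallel.

Doing this for all $t$ computes the product of any $\kappa$ permutations.

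Given a union of cycles, let $\rho$ be the permutation of its $2n$ directed edges that moves each one step forward. The power $\rho^{n/2}$ is the identity for two $n/2$-cycles, but not for one $n$-cycle. Using the base-$\kappa$ expansion of $n/2$, we compute this power with $O(1/\beta)$ products of at most $\kappa$ factors each.

**Memory.** Each run of $\mathcal A$ is on $N=O(wk^C)$ nodes. For small $\beta$, we have $N\le n^2$ and $N^\delta=O(n^{\delta'})$, and $G$ fits on one machine. There are polynomially many runs.

**Runtime.** Each product takes $O(r(n^2))$ rounds, and there are $O(1)$ products. ∎

## 5 Multiplying Permutations

For the unconditional bound, the following lemma takes the place of the conjecture.

**Lemma 5.1.** *For every $c$ there are $C$ and $\varepsilon_0>0$ such that the following holds for large $w$. Let a $\sigma$-circuit have size at most $w^c$ and depth $d\ge1$, with $(\sigma\log w)^d\le w^{\varepsilon_0}$. If it computes the product of any $k$ permutation matrices of order $w$, then $k\le C^d$.*

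### 5.1 The Random Input

Consider graphs with layers $V_0,\dots,V_k\subseteq[w]$ of $\lfloor w/(k+1)\rfloor$ nodes each, in which the edges form a matching between each two consecutive layers.

Let $\pi_j$ exchange the endpoints of every edge between $V_{j-1}$ and $V_j$. The product $\pi_k\cdots\pi_1$ maps a node of $V_0$ into $V_k$ exactly when a path from that node spans all layers. So, with $O(1)$ more levels, the circuit decides whether a spanning path exists. We adjust $c$, $d$ and $\varepsilon_0$ accordingly, and take $c$ to be an integer.

Define the constants
$$\mu=6(c+5),\quad B=\mu(2c+1),\quad a_0=0,\quad a_j=\mu(a_{j-1}+2\mu^2),\quad L=a_B.$$
Note that $L\ge8\mu^3$. We choose $\varepsilon_0$ after these constants, and we may assume $\sigma\ge2\mu$.

Surplus factors can be fixed to the identity. It therefore suffices to derive a contradiction for $k=L^{d+1}$. Since $d\le\log w/\log\log w$, this gives $k=w^{o(1)}$.

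At *scale* $i\le d$, divide the $k$ edge layers into consecutive *blocks* of $L^i$ layers. A *random path* over an interval of blocks has an independent uniform node in each of the corresponding node layers. The input has two parts.

- **Background.** For each scale $i<d$ and each interval of at most $L$ blocks, take $b=\lfloor w^{1/3}\rfloor$ random paths over the interval. Keep each block of each path independently with probability $1/2$.
- **Planted path.** Take one random path over all layers.

There are $w^{1/3+o(1)}$ paths, and each layer has $w^{1-o(1)}$ nodes. So the paths are node-disjoint with probability $1-o(1)$. No background path spans all layers.

Fix these choices. At scale $i$, introduce one variable per block, saying whether that block of the planted path is present. Each gate $g$ becomes a function of these variables. Let $J_i(g)$ be the set of blocks on which it depends. A *run* of a set of blocks is a maximal interval contained in it.

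**Claim 5.2.** *Fix any $\sigma$-circuit of size at most $w^{c+4}$ and depth at most $d$. With probability $1-o(1)$, every set $J_i(g)$ with $i<d$ and $|J_i(g)|\le L$ has fewer than $\mu$ runs.*

*Proof.* Fix $g$, $i$ and a set $S$ of at most $L$ blocks with at least $\mu$ runs. There are $w^{c+4+o(1)}$ such triples, so it suffices to show that $\Pr[J_i(g)=S]=O(w^{-c-5})$.

If $J_i(g)=S$, then $g$ still depends on every run after the planted blocks outside $S$ are deleted. What remains of the planted path is one piece per run. The pieces occupy disjoint layers, so they are independent. Each is distributed like a background path over the same interval, before blocks are discarded.

Pool each piece with these $b$ background paths into a *group*, in random order. Condition on the nodes of the pooled paths and on the rest of the background. Then $g$ is a function of the bits that say which blocks of the pooled paths are present, and it has a circuit of depth at most $d+1$.

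By symmetry, it suffices to bound the probability of the following event. We pick a uniform path in each group and fix the bits of all other paths uniformly, and the resulting function depends on every picked path.

We generate this restriction in two steps. First, leave each bit free with probability $p=b^{-1/(2L)}$ and fix the others uniformly. Second, pick in each group a uniform path among those whose bits are all free, and fix the other free bits uniformly. (If a group has no such path, pick any of its paths uniformly and free its bits.)

A path has at most $L$ bits. So, except with probability $e^{-\Omega(\sqrt b)}$, every group has at least $\sqrt b/2$ entirely free paths.

For small $\varepsilon_0$, Fact 2.2 applies with $\lambda\le p^{-1/2}$. Hence there is a constant $D$ such that, except with probability $w^{-\mu}$, the first step leaves a function of at most $2^D$ bits. In that case, all picked paths contain one of these bits with probability at most
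$$\bigl(2^{D+1}/\sqrt b\bigr)^{\mu}=O(w^{-\mu/6})=O(w^{-c-5}).\qquad∎$$

### 5.2 Bounding the Dependence

Claim 5.2 does not exclude one long run. We add gates that would break a long run into many short ones. They are chosen independently of the input graph.

- For every gate of fan-in at most $\sigma$, add the XOR of each set of at most $2\mu$ of its inputs.
- For every OR gate, let $R_B$ be its set of inputs. Obtain $R_{j-1}$ from $R_j$ by keeping each element with probability $w^{-1/\mu}$. Put $u=w^{2/\mu}$. For each $j\in[B]$, draw $w^3$ sets $Q\subseteq R_j$ by including each element with probability $1/u$. For each $Q$, add the OR of $R_{j-1}\cup Q$.

For small $\varepsilon_0$, the enlarged circuit has size at most $w^{c+4}$ and depth $d$. With probability $1-o(1)$, it satisfies the conclusion of Claim 5.2, and all sets $R_0$ are empty.

We need one more property of the samples. Fix the graph, a scale, an OR gate and an index $j$. Call $h\in R_j$ *new* if its function depends on at most $2\mu$ blocks and no element of $R_{j-1}$ has the same function.

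There are only $\Phi=w^{o(1)}$ functions of at most $2\mu$ blocks. A function with more than $u/\Phi$ representatives in $R_j$ is absent from $R_{j-1}$ with probability at most $\exp(-w^{1/\mu}/\Phi)$. So, with overwhelming probability, at most $u$ inputs are new.

In that case, a given set $Z$ of at most $\mu$ new inputs is exactly the set of new inputs in $Q$ with probability at least $u^{-\mu}(1-1/u)^u\ge w^{-2}/4$. By a union bound, with probability $1-o(1)$ every such $Z$ is realized by some $Q$, for all scales, gates and indices $j$.

*Proof of Lemma 5.1.* Fix an outcome with all the properties above. Two blocks at distance at least $t$ cannot lie in one run of a set of size at most $t$. Thus, for $i<d$:

> (†) If a gate $F$ has $|J_i(F)|\le t\le L$, then $J_i(F)$ does not contain $\mu$ blocks at pairwise distance at least $t$.

We prove by induction that every original gate of depth at most $i$ has $|J_i(g)|\le2\mu$. An input bit depends on at most one planted edge, which gives the base case.

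Let $g$ have depth at most $i+1$. It suffices to show that $|J_i(g)|\le L$. Then $J_i(g)$ has fewer than $\mu$ runs, and each run meets at most two blocks of scale $i+1$, so $|J_{i+1}(g)|\le2\mu$.

*Gates of fan-in at most $\sigma$.* Suppose that $|J_i(g)|>8\mu^3$. Choose $2\mu$ blocks of $J_i(g)$ at pairwise distance at least $4\mu^2$. For each, choose an input of $g$ that depends on it.

The XOR of a random subset of these inputs depends on each chosen block with probability at least $1/2$. So some such XOR depends on at least $\mu$ of the chosen blocks. It depends on at most $4\mu^2$ blocks in total, contradicting (†).

*OR gates.* Let $g_j$ be the OR of $R_j$. We show that $|J_i(g_j)|\le a_j$ by induction on $j$. This is clear for $j=0$, and $j=B$ is what we need.

Put $t=a_{j-1}+2\mu^2$, and suppose that $|J_i(g_j)|>a_j=\mu t$. Choose $\mu$ blocks of $J_i(g_j)$ at pairwise distance at least $t$. For each chosen block there are assignments $x,x'$, differing only in that block, with $g_j(x)=0$ and $g_j(x')=1$. If $g_{j-1}(x')=0$, then some new input is true at $x'$, and we put one such input into $Z$.

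Some added gate computes $F=g_{j-1}\vee\bigvee_{h\in Z}h$ at scale $i$. Since $F\le g_j$, each of the pairs above has $F(x)=0$ and $F(x')=1$. So $F$ depends on all $\mu$ chosen blocks. But $|J_i(F)|\le a_{j-1}+2\mu^2=t$, contradicting (†).

This completes the induction. At scale $d$, the output gate is the AND of all $k/L^d=L>2\mu$ variables, which is a contradiction. ∎

## 6 The Mid- and Low-Complexity Regimes

**Theorem 6.1.** *Let $\mathcal G$ be a class of graphs of maximum degree $\Delta$ on which $\Pi$ is solvable, closed under disjoint unions and under adding isolated nodes. For all constants $c$ and $\varepsilon\in(0,1)$, there is a $\gamma>0$ such that the following holds for large $n$.*

*Consider an extended MPC algorithm with $n^c$ machines and cells, local memory $s$, and $n^{1-\varepsilon}$ coordinator bits. If it solves $\Pi$ on $\mathcal G$ in $r$ rounds, then*
$$r+1\ \ge\ \gamma\cdot\min\Bigl\{\log T^*(\lfloor n^\gamma\rfloor),\ \frac{\log n}{\log(s\log n)}\Bigr\}.$$

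We may assume that $(s\log n)^{r+1}\le n^\gamma$, since otherwise the bound holds. Put
$$w=\lfloor n^{\varepsilon/10}\rfloor,\qquad N=w^4,\qquad m=\lfloor n^\gamma\rfloor .$$

All circuits below come from Lemma 2.3 by fixing inputs, taking polynomially many copies in parallel, and adding $O(1)$ levels. They have depth at most $d=O(r+1)$ and size $w^{O(1)}$, with constants independent of $\gamma$.

Choose $\gamma$ so small that $m,\lambda\le w^{1/10}$ and Lemma 5.1 applies to these circuits. Then none of them can multiply $k=\lfloor C^d\rfloor+1$ permutations of $[w]$.

It suffices to prove $T^*(m)\le k$, because $\log k=O(r+1)$ and we may decrease $\gamma$. So suppose that some $G\in\mathcal G$ with at most $m$ nodes has no local algorithm of radius $k$ with failure probability at most $1/m$.

### 6.1 From Circuits to Local Algorithms

A *naming* is a uniformly random map $V(G)\to[N]$. For independent namings $y=(y_1,\dots,y_w)$, let $X(y)$ be the bitwise OR of the encodings of the $w$ named copies of $G$. A *collision* of two names has probability at most $(wm)^2/N\le1/(4m)$.

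**Lemma 6.2.** *Take a circuit from Lemma 2.3, and fix all its inputs except those on a set of $N$ IDs, identified with $[N]$. Conditioned on no collision, it labels $X(y)$ incorrectly with probability at least $1/(2m)$.*

*Proof.* For a half-edge $h$ of $G$, let $f_h(y)$ be the output bits for $h$ in the first copy.

**Step 1: Other copies have little influence.** Fix $j\ge2$ and replace $y_j$ by a naming $y'_j$. The two may be correlated, provided that the pair is independent of the other namings. We claim that $f_h$ changes with probability $O(\lambda/w)$.

First let $y_j'$ be independent of $y_j$. Draw $y_1$, and draw two independent candidates for each of $y_2,\dots,y_w$. Each bit of $f_h$ is now a function of $w-1$ selector bits. By (1), it has total influence $O(\lambda)$. Averaging over the draws and using the symmetry between the indices proves the claim in this case.

For a correlated pair, compare both $y_j$ and $y_j'$ with an independent third naming.

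**Step 2: Distant parts of the same copy have little influence.** Let $h$ be the half-edge from $v$ toward $v^+$. Let $\varphi:B_k(v)\to B_k(v')$ be an isomorphism between views in $G$, with $\varphi(v)=v'$.

Define a naming $y_1^\varphi$ by $y_1^\varphi(\varphi(x))=y_1(x)$ for $x\in B_k(v)$, with fresh random names elsewhere. Put $\eta=1/(4\Delta m^2)$. We claim that

$$\Pr\bigl[f_h(y)\ne f_{\varphi(h)}(y_1^\varphi,y_2,\dots,y_w)\bigr]\le\eta.\tag{2}$$

Suppose not. We show how to decide whether $\pi_k\cdots\pi_1(i)=t$, for given permutations and fixed $i,t\in[w]$. Let $i^*$ be the preimage of $t$ under the product, and put $\operatorname{lev}(x)=\min\{\operatorname{dist}(v,x),k\}$.

Give every pair $(x,j)\in V(G)\times[w]$ an independent uniform name. For each edge $xx'$ of $G$ and each $j\in[w]$, create one edge with the same input labels:

- if $\operatorname{lev}(x')=\operatorname{lev}(x)$, join $(x,j)$ to $(x',j)$;
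- if $\operatorname{lev}(x')=\operatorname{lev}(x)+1$, join $(x,j)$ to $(x',\pi_{\operatorname{lev}(x')}(j))$.

The result is $X(y)$, where $y_j(x)$ is the name of $(x,\pi_{\operatorname{lev}(x)}\cdots\pi_1(j))$. These namings are independent and uniform.

We can replace $y_{i^*}$ by $y_{i^*}^\varphi$ without knowing $i^*$. Edges inside the view do not change. Every other edge of this copy has both endpoints at level $k$, where the second coordinate is $t$. Delete these edges. Then insert the edges of $G$ that are not inside $B_k(v')$. For an endpoint $\varphi(x)$ in the view, necessarily at distance $k$ from $v'$, use the name of $(x,t)$. Give the nodes outside the view fresh names.

Run the circuit before and after the replacement. Compare its outputs on the half-edge from $(v,i)$ toward $(v^+,\pi_1(i))$. If $i=i^*$, they differ with probability greater than $\eta$. Otherwise, by Step 1, they differ with probability $O(\lambda/w)=o(\eta)$.

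For fixed names, building the two inputs and comparing the outputs adds $O(1)$ levels. The OR of $\lceil3/\eta\rceil$ independent trials decides whether $i=i^*$ with error at most $1/10$.

By the theorem of Ajtai and Ben-Or [AB84], a randomized circuit with this error can be made deterministic and exact with polynomially many parallel copies and $O(1)$ extra levels. Doing this for all $i$ and $t$ multiplies $k$ permutations. This contradiction proves (2).

**Step 3: The local algorithm.** For now, let $y_2,\dots,y_w$ be shared by all nodes. Each node of $G$ draws its own name, which defines $y_1$.

Node $v$ chooses uniformly among all center-preserving isomorphisms $\varphi$ from its view onto a view in $G$. It samples the rest of $y_1^\varphi$ privately. On each incident half-edge $h$, it outputs $f_{\varphi(h)}(y_1^\varphi,y_2,\dots,y_w)$.

This algorithm has radius $k$. By (2), it disagrees with the circuit on some half-edge with probability at most $\Delta m\eta=1/(4m)$.

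If the lemma were false, the algorithm would fail with probability less than $\frac1{2m}+\frac1{4m}+\frac1{4m}=\frac1m$. Fixing $y_2,\dots,y_w$ by averaging would contradict the choice of $G$. ∎

### 6.2 Removing the Coordinator

*Proof of Theorem 6.1.* Take $W=\lfloor n/N\rfloor$ disjoint sets of $N$ IDs. On each set, place an independent sample of $X(y)$, conditioned on no collision. Unused IDs are isolated nodes. The resulting graph belongs to $\mathcal G$.

Fix the random bits and one possible coordinator string. Let $p$ be the probability that the resulting circuit labels the whole input correctly.

Draw two independent candidates for each of the $W$ parts. For $z\in\{0,1\}^W$, let $F(z)$ indicate that the circuit is correct when $z$ selects the candidates. Correctness can be checked in constant depth and polynomial size, so (1) applies to $F$.

By Lemma 6.2, resampling one part makes the output incorrect with probability at least $1/(2m)$, whatever the other parts are. Hence each coordinate of $F$ has expected influence at least $2p/(2m)$. Averaging (1) over the candidates, with $K=W/(8m)$, gives
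$$\frac{Wp}m\le\frac{Wp}{2m}+24We^{-W/(8m\lambda)}.$$
Therefore
$$p\le48m\,e^{-W/(8m\lambda)}\le\exp(-n^{1-\varepsilon/2}).$$

There are at most $2^{n^{1-\varepsilon}}$ coordinator strings. So, for any fixed random bits, the probability that even one string leads to a correct output is $o(1)$. This contradicts success probability $2/3$. ∎

### 6.3 Consequences for Forests

**Lemma 6.3.** *Let $\Pi$ be a solvable LCL on forests, with deterministic LOCAL complexity $T_{\det}$ on trees.*

*(a) For large $m$, we have $T^*(m)\ge T_{\det}(\lfloor\sqrt{\log m}\rfloor)-1$.*

*(b) If $\Pi$ is regular and has randomized complexity $\Theta(\log n)$, then $T^*(m)=\Omega(\log m)$.*

*(c) If $\Pi$ has LOCAL complexity $n^{\Theta(1)}$, then $T^*(m)=m^{\Omega(1)}$.*

*Proof.* (a) We use the derandomization argument of [CKP19]. Let $n_0=\lfloor\sqrt{\log m}\rfloor$, and let $G$ be the disjoint union of all input-labeled trees on $n_0$ nodes. It has $2^{O(n_0)}\le m$ nodes.

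Take a local algorithm for $G$ of radius $T^*(m)$, and assign a random string to each possible ID. There are $2^{O(n_0\log n_0)}<m$ instances with IDs. So some assignment of strings is correct on all of them, and it gives a deterministic algorithm.

(b) We follow the reduction to the Lovász Local Lemma in [CP19]. Suppose that $t=T^*(m)\le\frac1{100}\log_\Delta m$ for one sufficiently large $m$. Take a local algorithm for the complete $\Delta$-regular tree of radius $t+2$.

Given any tree, attach virtual subtrees to make it $\Delta$-regular. Let each real node hold the strings of the virtual nodes attached to it. Run the algorithm and keep the labels of the real half-edges.

Since $\Pi$ is regular, a constraint at a given real node or on an incident edge fails with probability $p\le1/m$. Each of these events shares variables with at most $D=\Delta^{2t+3}$ others, so $epD^{32}<1$.

Under this criterion and for constant $D$, the algorithm of Fischer and Ghaffari [FG17] avoids all the events in $2^{O(\sqrt{\log\log n})}$ rounds. Since $t$ is a constant, $\Pi$ has randomized complexity $o(\log n)$, a contradiction.

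(c) Take the forest of Lemma 3.1 with $k=\lfloor m^{1/(2C)}\rfloor$. Consider a local algorithm of radius less than $k/2$ and any $k$-test. The two end labels are independent, and the left label has the same law in $A$ and $A'$. So the discrepancy is zero.

If the algorithm failed with probability at most $1/m$, conditioning on success would change each discrepancy by $O(1/m)<k^{-C}$. This contradicts Lemma 3.1. ∎

**Corollary 6.4.** *Let $s=n^{1/\log\log n}$, and let $\Pi$ be a solvable LCL with randomized LOCAL complexity $T$. On forests, in both MPC and extended MPC, the complexity of $\Pi$ is*

- *$\Theta(\log\log^*n)$ if $T=\Theta(\log^*n)$;*
- *$\Theta(\log\log\log n)$ if $T=\Theta(\log\log n)$;*
- *$\Theta(\log\log n)$ if $T=\Theta(\log n)$ and $\Pi$ is regular;*
- *$\Omega(\log\log\log n)$ and $O(\log\log n)$ for every problem with $T=\Theta(\log n)$;*
- *$\Omega(\log\log n)$ if $T=n^{\Theta(1)}$.*

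*Proof.* Here $\log n/\log(s\log n)=\Theta(\log\log n)$. The lower bounds follow from Theorem 6.1 and Lemma 6.3, using that $T_{\det}=\Theta(\log n)$ when $T$ is $\Theta(\log\log n)$ or $\Theta(\log n)$.

If $T=O(\log\log n)$, views of radius $T$ have polylogarithmic size. Repeatedly doubling the radius gathers them in $O(\log T)$ rounds.

If $T=\Theta(\log n)$, then $\Pi$ has an $O(\log n)$-round algorithm with $O(\log n)$-bit messages [BCM+21]. Gather views of radius $t=\Theta(\log n/\log\log n)$, chosen so that they have at most $s^{1/3}$ nodes. This takes $O(\log\log n)$ rounds. Each further MPC round simulates $t$ rounds of that algorithm, so $O(\log\log n)$ rounds suffice in total. ∎

## A Simulating Rounds by Circuits

*Proof of Lemma 2.3.* We simulate one round in constant depth and polynomial size. An AND gate of unbounded fan-in is an OR gate with negations.

**Local computation.** The state of a machine has $O(s\log n)$ bits. So each bit of its next state, its messages and its addresses is a single gate. Comparing an address with a fixed value is also a single gate.

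**Shared cells.** A write request wins a cell if it addresses that cell and no request of higher priority does. The new content is an OR over the requests, together with the old content if there is no request. Reading is an OR over the cells.

**Messages.** Tag each word with a distinct integer of size $n^{O(1)}$ that encodes its sender and position. For each receiver, each prime $p\le(s\log n)^3$ and each residue modulo $p$, form a bucket. It contains the tagged words sent to that receiver whose tags have that residue.

Compute the bitwise OR and the bitwise AND of each bucket. They agree exactly when the bucket contains a single word.

A receiver gets at most $s$ words, so the differences between one tag and the others have $O(s\log n)$ prime divisors in total. Every word is therefore alone in some bucket. Gates of fan-in $(s\log n)^{O(1)}$ read all buckets of the receiver and recover its messages.

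**Input and output.** Each input bit $(a,b,\iota)$ that equals one is delivered as a message to the machine hosting $a$. Each output bit is a function of the final state of one machine. ∎
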